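# Exact proper learning of $t$-doped stabilizer states takes time $2^{\tilde\Theta(t^2)}$ under the quantum exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit state prepared by Clifford gates and $t$ $T$-gates can be learned exactly in time $\mathrm{poly}(n,2^t)$. We ask how long it takes to find a unitary circuit with $t$ $T$-gates that prepares the state exactly. Time $\mathrm{poly}(n)\,2^{O(t^2)}$ suffices. Under the quantum exponential time hypothesis, we prove that time $2^{t^2/\mathrm{polylog}\,t}$ is necessary, even if all amplitudes are given. The threshold for polynomial time is then $t=\sqrt{\log n}$, up to powers of $\log\log n$. Under the randomized exponential time hypothesis, computing the exact $T$-count of an $n$-qubit state from its table of amplitudes requires time $2^{n^2/\mathrm{polylog}\,n}$. The lower bounds allow arbitrary unitary Clifford+$T$ circuits with clean ancillas.

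## 1 Introduction

A learner of an unknown quantum state may be asked for a description from which measurement outcomes can be predicted. It may also be asked for a recipe that makes the state again at its original cost. For stabilizer states the two tasks coincide: Bell sampling reveals the stabilizer group [1], and linear algebra turns the group into a Clifford circuit.

For *$t$-doped stabilizer states*, which are prepared by Clifford gates and at most $t$ gates $T=\mathrm{diag}(1,e^{i\pi/4})$, the first task takes time $\mathrm{poly}(n,2^t)$ [2–4]. Leone, Oliviero and Hamma [2] showed that the description can even be learned exactly, because the Pauli expectation values are well separated. They asked whether it can be turned into a Clifford+$T$ circuit. We study the proper form of this question, in which the circuit must respect the budget $t$.

Throughout, circuits are unitary and consist of Clifford and $T$-gates. A circuit *prepares* $\psi$ if it maps $|0\cdots0\rangle$ to $\psi\otimes|0\cdots0\rangle$ up to a phase, with any number of ancillas. The *$T$-count* $\tau(\psi)$ is the least number of $T$-gates in such a circuit. An *exact proper learner* receives $t$ and copies of a state with $\tau(\psi)\le t$. With probability at least $2/3$, it outputs a circuit that prepares $\psi$ with at most $t$ $T$-gates.

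Tomography followed by exhaustive search gives a simple upper bound.

**Theorem 1.** *There is an exact proper learner that uses $\mathrm{poly}(n,2^t)$ copies and time $\mathrm{poly}(n)\,2^{O(t^2)}$.*

In this paper we show that the search is essentially unavoidable. The *randomized* (respectively *quantum*) *exponential time hypothesis*, or ETH, states that for some $\delta>0$ no bounded-error classical (respectively quantum) algorithm decides 3-SAT on $N$ variables in time $2^{\delta N}$. By the sparsification lemma [5], it excludes time $2^{o(N)}$ for formulas with $N$ clauses.

**Theorem 2.** *Assume the quantum ETH. There is a constant $\gamma$ such that no exact proper learner for $n=t$ qubits runs in time $2^{t^2/\log^\gamma t}$. This remains true if the learner may use $t+t/\log^\gamma t$ $T$-gates, and is given both the exact amplitudes and a circuit that prepares the state with at most $t+t/\log t$ $T$-gates.*

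**Corollary 1.** *Exact proper learning is possible in time $\mathrm{poly}(n)$ for $t=O(\sqrt{\log n})$. Under the quantum ETH, no polynomial-time exact proper learner handles all $t\le\sqrt{\log n}\,(\log\log n)^\gamma$.*

Thus, under this hypothesis, states with $O(\log n)$ $T$-gates can be learned exactly in polynomial time, but their circuits cannot. The same proof applies to a classical question about measuring magic.

**Theorem 3.** *Assume the randomized ETH. There is a constant $\gamma$ such that no randomized algorithm computes $\tau(\psi)$ from the $2^n$ exact amplitudes of $\psi$ in time $2^{n^2/\log^\gamma n}$, even under the promise $\tau(\psi)\le n$. Under that promise, time $2^{O(n^2)}$ suffices.*

The proof encodes a formula with $N$ clauses in a partial Boolean function $m$. This function can be evaluated with about $\sqrt N$ $T$-gates if the formula is satisfiable, and needs a large constant factor more otherwise. The hard state is made by sampling an input $z$, scrambling the sampler's workspace, and applying a Pauli operator controlled by $m(z)$.

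The obstacle is that we do not know the optimal cost of sampling $z$, and this uncertainty exceeds the cost of evaluating $m$. We therefore use a descent. If the formula is unsatisfiable, any cheap circuit for the hard state can be converted into a better sampler, where quality is measured by the number of $T$-gates in excess of the stabilizer nullity [6]. This can happen only a constant number of times.

## 2 Structure of Clifford+$T$ circuits

Pauli operators are Hermitian and carry signs. Groups of Pauli operators, taken modulo phases, are vector spaces over $\mathbb F_2$. For commuting $P_1,\dots,P_\ell$ we write $P^w=\prod_jP_j^{w_j}$. The symbol $\propto$ means equality up to a phase, and logarithms are binary.

A *rotation* with *axis* $P$ is $R(P)=e^{-i\pi P/8}$. It costs one $T$-gate. The state $|T\rangle=R(Z)|+\rangle$ has $\langle X\rangle=\langle Y\rangle=2^{-1/2}$ and $\langle Z\rangle=0$. We write $T^a$ for $|T\rangle^{\otimes a}$, and $T^D$ for one copy on each qubit of a set $D$.

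The *nullity* $\nu(\psi)$ is the number of qubits minus the dimension of the stabilizer group of $\psi$. It is additive and Clifford invariant, and $\nu(|T\rangle)=1$. A unitary in the algebra generated by $j$ Pauli operators changes $\nu$ by at most $j$, because stabilizers that commute with these operators survive. In particular, $\tau\ge\nu$.

A *Clifford isometry* is a map $\mathcal C\phi=C(\phi\otimes|0\cdots0\rangle)$ with $C$ Clifford. Its image is a stabilizer code, whose stabilizers we call the stabilizers of $\mathcal C$. A *split circuit* is an expression

$$V\,\mathcal C\,T^a,$$

where $V$ is a product of $\rho$ rotations. It costs $a+\rho$ $T$-gates. Every circuit has this form with $a=0$, as one sees by moving its Clifford gates to the beginning.

The next four lemmas are proved in Appendix A. The first two are versions of known disentangling and compression arguments [2, 3, 7, 8].

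**Lemma 1 (absorption).** *Let $P_1,\dots,P_\ell$ commute. Suppose that each $P^w$ with $w\ne0$ anticommutes with some stabilizer of $\mathcal C$. Then*

$$\mathcal E(\phi\otimes|y\rangle)=2^{-\ell/2}\sum_{w\in\mathbb F_2^\ell}(-1)^{w\cdot y}P^w\mathcal C\phi \tag{1}$$

*defines a Clifford isometry whose stabilizers are among those of $\mathcal C$. Moreover, $\prod_jR(P_j)\,\mathcal C\phi=\mathcal E(\phi\otimes T^\ell)$.*

**Lemma 2 (normal form).** *Suppose a circuit with $t$ $T$-gates prepares an $n$-qubit state $\psi$. In time $2^{O(t)}$ times a polynomial in its size, it can be rewritten*

*(a) as a split circuit on the same qubits with $a+\rho=t$ and $\rho\le t-\nu(\psi)$;*

*(b) as a circuit with $t$ $T$-gates on $\max(n,t)$ qubits.*

Our main structural tool says that two split circuits with few rotations and the same output agree as maps on almost all of their inputs.

**Lemma 3 (exchange).** *Suppose $V\mathcal C\,T^a\propto V'\mathcal C'\,T^{a'}$ on $n$ qubits, where $V$ and $V'$ together have at most $d$ rotations, $d\ge2$. There are a set $D$ of $O(d\log d)$ inputs of $\mathcal C$, a Clifford isometry $\mathcal C''$ and a phase $\theta$ such that*

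$$V\mathcal C(T^D\otimes\phi)=e^{i\theta}\,V'\mathcal C''\big(T^{\,a'-(a-|D|)}\otimes\phi\big) \tag{2}$$

*for every state $\phi$ of the other $a-|D|$ inputs. They can be found in time $2^{O(n\log n)}\mathrm{poly}(d)$.*

By linearity, the inputs outside $D$ may be replaced by halves of Bell pairs. Each replacement saves one $T$-gate in the second circuit, and $V'$ does not act on the other halves.

The last lemma describes a sequence of rotations that destroys many stabilizers.

**Lemma 4.** *Let $\mathcal S$ be a stabilizer group and $W=R(Q_u)\cdots R(Q_1)$. At least one of the following holds.*

*(a) A subgroup of $\mathcal S$ of codimension at most $u/2$ commutes with $W$.*

*(b) There is $s\in\mathcal S$ such that $0<\langle\phi|W^\dagger sW|\phi\rangle<1$ for every state $\phi$ stabilized by $\mathcal S$.*

## 3 A partial function that encodes satisfiability

We first define a family of functions that accounts for what $u$ rotations can compute in our reduction. Let $\mathsf Z$ be a register of $k$ qubits, and let $\mathsf A,\mathsf H$ be registers of any size. Choose Pauli operators $Q_1,\dots,Q_u,s,E',P'$ on $\mathsf{ZAH}$. Put $W=R(Q_u)\cdots R(Q_1)$ and $O=sWsW^\dagger$, and define

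$$f(z)=2^{-|\mathsf H|}\operatorname{tr}_{\mathsf H}\,\langle z,0|\,iO^\dagger E'OE'P'\,|z,0\rangle_{\mathsf{ZA}}. \tag{3}$$

Let $\mathcal F_{k,u}$ consist of the indicator functions of $\{z:f(z)=-1\}$, over all such choices. Its size can be bounded independently of the workspace, much as in the counting arguments of [9].

**Lemma 5.** *For large $u$ and $k\le u/2$, we have $|\mathcal F_{k,u}|\le2^{3u^2}$.*

A circuit *evaluates* $m:\Omega\to\{0,1\}$ if it maps $|z\rangle|x\rangle|0\rangle$ to $|z\rangle|x\oplus m(z)\rangle|0\rangle$ for all $z\in\Omega$. A *sampler* for $\Omega$ is a circuit with output $\beta$ on registers $\mathsf{ZJ}$, such that the possible outcomes of measuring $\mathsf Z$ are exactly the elements of $\Omega$. The register $\mathsf J$ contains all other qubits and is unrestricted.

**Proposition 1.** *There are an integer constant $B\ge10$ and a randomized polynomial-time algorithm with the following behavior. Given a 3-CNF with $N$ clauses, $N$ large, it outputs integers $k\le B\log N$ and $\sqrt N\le r\le\sqrt N\log^BN$, a set $\Omega\subseteq\{0,1\}^k$, and a function $m:\Omega\to\{0,1\}$.*

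*(a) It also outputs a sampler for $\Omega$ and a circuit evaluating $m$. Each has at most $Br$ qubits and $Br$ $T$-gates.*

*(b) If the formula is satisfiable, some circuit evaluates $m$ with at most $r$ $T$-gates.*

*(c) If it is unsatisfiable, then with probability $1-o(1)$ no member of $\mathcal F_{k,8r}$ agrees with $m$ on $\Omega$.*

Both statements are proved in Appendix B. The construction adapts Hirahara's use of secret sharing for partial functions [10]. The square root appears because a table of $N$ bits can be read with about $\sqrt N$ $T$-gates [11].

From now on, $u=8r$, and $N$ is large enough that $2k+1\le r$.

## 4 The hard states and the descent

### 4.1 Construction

Fix a sampler with output $\beta$ and $t_\beta$ $T$-gates. Its *excess* is $t_\beta-\nu(\beta)\ge0$. Let $b\ge Br$ bound both $t_\beta$ and its number of qubits. Set

$$h=\lceil c_1b\log b\rceil,\qquad \ell=\lceil c_2b\log^2b\rceil,\qquad K=\lceil c_3b\log^3b\rceil,$$

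where $c_1,c_2,c_3$ are sufficiently large absolute constants, chosen in this order.

Add a register $\mathsf F$ of $K$ qubits. We need commuting Pauli operators $P_1,\dots,P_\ell$ on $\mathsf{ZJF}$, diagonal on $\mathsf Z$, with two properties.

* **(P1)** Every $P^w$ with $w\neq0$ acts nontrivially on more than $K/4$ qubits of $\mathsf F$.
* **(P2)** If a Pauli operator on $\mathsf{ZJF}$ acts on at most $h$ qubits of $\mathsf F$ and anticommutes with at most $h$ of the $P_j$, then it is a string $\pm Z^v$ on $\mathsf Z$.

Take $P_j=Z^{v_j}\otimes CZ_jC^\dagger$, with independent uniform $v_j\in\mathbb F_2^k$ and a uniform Clifford unitary $C$ on $\mathsf{JF}$. For $w\ne0$, the $\mathsf{JF}$ part of $P^w$ is a uniform nonidentity Pauli operator. By Hoeffding's inequality, (P1) fails with probability at most $2^{\ell+1}e^{-K/2}$.

For a fixed Pauli operator not of the form $\pm Z^v$, each commutation pattern with the $P_j$ has probability at most $2^{1-\ell}$. This follows from the choice of the $v_j$ if the operator is not diagonal on $\mathsf Z$, and from the choice of $C$ otherwise. Hence (P2) fails with probability at most $4^b(3K+1)^h(\ell+1)^h2^{1-\ell}$. Both bounds are $o(1)$, and both properties can be checked in time $2^{O(K)}$.

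By (P1), the restrictions of the $P_j$ to $\mathsf F$ are independent. So there are Pauli operators $E_j$ on $\mathsf F$ that anticommute with $P_j$ and with no other $P_i$, and a Pauli operator $E$ on $\mathsf F$ that anticommutes with all of them. Extend $m$ by zero outside $\Omega$, and define

$$L=\prod_{j=1}^{\ell}R(P_j),\qquad \Lambda=\sum_z|z\rangle\langle z|\otimes E^{m(z)},\qquad \psi=\Lambda L(\beta\otimes T^{\mathsf F}). \tag{4}$$

The budget is

$$t=t_\beta+K+\ell+r .$$

The layer $L$ preserves the value of $\mathsf Z$. Since $E$ is Clifford conjugate to a single $X$, any circuit evaluating $m$ implements $\Lambda$ on states whose $\mathsf Z$ value lies in $\Omega$. Consequently:

* We always know a circuit for $\psi$ with at most $t+b\le t+t/\log t$ $T$-gates.
* If the formula is satisfiable, then $\tau(\psi)\le t$.

The state $\psi$ has at most $b+K\le t$ qubits. We will also use that $\Lambda$ changes nullity by at most $k+1$.

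**Proposition 2 (descent).** *From any circuit that prepares $\psi$ with at most $t+r$ $T$-gates, one can compute a new sampler for $\Omega$ with at most $4K$ qubits and $4K$ $T$-gates. The time is $2^{O(K\log K)}$ times a polynomial in the size of the circuit. If no member of $\mathcal F_{k,u}$ agrees with $m$ on $\Omega$, the excess decreases by at least $r$.*

The rest of this section proves the proposition. Two exchanges put a copy of $z$ beyond the reach of the last $u$ rotations of the given circuit. We then delete those rotations and show that little nullity is lost.

### 4.2 The first exchange

By Lemma 2(b), we may assume that the given circuit and our own circuit use a common ancilla register $\mathsf A$ of $2\ell$ qubits. By Lemma 2(a), write the given circuit as $V\mathcal C\,T^a$ with $\rho$ rotations. Since $\nu(\psi)\ge K-\ell-k-1$, we have $\rho\le3\ell$.

Our own circuit is a split circuit with input register $\mathsf F$ and at most $\ell+2b\le2\ell$ rotations. It maps every state $\phi$ of $\mathsf F$ to $\Lambda L(\beta\otimes\phi)\otimes|0\rangle_{\mathsf A}$.

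Lemma 3, with $d=5\ell$, gives a partition $\mathsf F=F_0\sqcup F_1$ with $|F_0|\le K/4$, such that the inputs in $F_1$ are free. Fill them with halves of Bell pairs $\Phi$, whose other halves form a register $\mathsf R$. We obtain

$$\Psi_1:=\Lambda L(\beta\otimes T^{F_0}\otimes\Phi)\otimes|0\rangle_{\mathsf A}\ \propto\ V\mathcal C_1T^{a_1},$$

where $a_1=a-|F_1|$, and therefore

$$a_1+\rho\le t_\beta+|F_0|+\ell+2r. \tag{5}$$

By (P1), each nontrivial $P^w$ acts on $F_1$, so it anticommutes with a stabilizer of $\Phi$. Apply Lemma 1 to the isometry $\phi\mapsto\phi\otimes\Phi$, and call the $\ell$ new input qubits $\mathsf Y$. This gives

$$\Psi_1=\Lambda\,\mathcal E(\beta\otimes T^{F_0}\otimes T^{\mathsf Y})\otimes|0\rangle_{\mathsf A},\qquad \nu(\Psi_1)\ge\nu(\beta)+|F_0|+\ell-k-1. \tag{6}$$

We check that $V$ has at least $u$ rotations. We have $a\le\nu(\psi)+\rho\le b+K+\rho$, and so

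$$\nu(\Psi_1)\le a_1+\rho\le b+|F_0|+2\rho .$$

Together with (6), this gives $2\rho\ge\ell-b-k-1\ge2u$.

Let $W=R(Q_u)\cdots R(Q_1)$ be the last $u$ rotations of $V$. It acts only on $\mathsf{ZJFA}$.

### 4.3 The second exchange

The state $W^\dagger\Psi_1$ has a circuit with $a_1+\rho-u$ $T$-gates, and its nullity is at least $\nu(\Psi_1)-u$. Apply Lemma 2(a) to this circuit. By (5) and (6), the resulting split circuit $V_1\mathcal C_2T^{a_2}$ has at most $t_\beta+2r+k+1\le2b$ rotations. Thus $WV_1\mathcal C_2T^{a_2}$ prepares $\Psi_1$ with at most $3b$ rotations.

Equation (6) gives another split circuit for $\Psi_1$, with inputs $F_0\cup\mathsf Y$. It has at most $2b$ rotations, which come from $\beta$ and from evaluating $m$. It implements $\phi\mapsto\Lambda\mathcal E(\beta\otimes\phi)\otimes|0\rangle_{\mathsf A}$ on every input, since $\mathcal E$ preserves the value of $\mathsf Z$.

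Lemma 3 now applies with the much smaller parameter $d=5b$. It gives $D\subseteq F_0\cup\mathsf Y$ with $|D|\le h$. Fill the other inputs with halves of Bell pairs $\Phi'$, whose other halves form $\mathsf R'$. Define

$$\mathcal E'\phi=\mathcal E(\phi\otimes\Phi'),\qquad \Psi=\Lambda\,\mathcal E'(\beta\otimes T^D)\otimes|0\rangle_{\mathsf A},\qquad \Theta=W^\dagger\Psi .$$

The exchange saves $|F_0|+\ell-|D|$ gates and leaves $WV_1$ unchanged. Dropping $W$ therefore gives an explicit circuit for $\Theta$. Its number $t_\Theta$ of $T$-gates, and the nullity of $\Psi$, satisfy

$$t_\Theta\le t_\beta+|D|+2r-u,\qquad \nu(\Psi)\ge\nu(\beta)+|D|-k-1. \tag{7}$$

### 4.4 Reading $z$ from the references

**Lemma 6.** *If a Pauli operator $q$ on $\mathsf{ZJF}$ commutes with all stabilizers of $\mathcal E'$, then $q=\pm Z^vP^w$, with $Z^v$ on $\mathsf Z$ and $w$ supported on $D\cap\mathsf Y$. For such $v$ and $w$,*

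$$Z^vP^w\mathcal E'=\mathcal E'(Z^v\otimes Z^w).$$

*Proof.* The hypothesis implies $\mathcal E^\dagger q\,\mathcal E\neq0$. A nonidentity Pauli operator on $F_1$ has zero expectation in $\Phi$. By (1), it follows that $q\propto q_0P^w$ for some $w$ and some $q_0$ supported on $\mathsf{ZJ}F_0$.

Let $\xi\in\mathbb F_2^\ell$ record which $P_j$ anticommute with $q_0$. Equation (1) gives

$$P^w\mathcal E=\mathcal E\,Z^w_{\mathsf Y},\qquad q_0\,\mathcal E=\mathcal E\,(q_0\otimes X^\xi_{\mathsf Y}).$$

Since $\mathcal E'^\dagger q\,\mathcal E'\ne0$, the operator $q_0\otimes X^\xi Z^w$ is trivial on the inputs filled by $\Phi'$. Hence $q_0$ acts on at most $h$ qubits of $\mathsf F$, and both $\xi$ and $w$ are supported on $D$. Property (P2) gives $q_0=\pm Z^v$. ∎

Restrict the stabilizers of $\mathcal E'$ to $\mathsf{ZJF}$. Lemma 6 describes the symplectic complement of the resulting space. Each $Z_i$ on $\mathsf Z$ commutes with that complement, so it belongs to the space itself. This is the cleaning argument of [12].

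Thus $\mathcal E'$ has stabilizers $Z_i\otimes\bar Z_i$, for $i=1,\dots,k$, with $\bar Z_i$ supported on $\mathsf{RR}'$. They commute with $\Lambda$, so they stabilize $\Psi$. The $\bar Z_i$ commute with each other and with $W$. Measuring them on $\Theta$ therefore gives the same distribution as measuring $\mathsf Z$ on $\beta$.

The new sampler prepares $\Theta$ and copies the values of the $\bar Z_i$ into $k$ fresh qubits by a Clifford circuit. These qubits form its sample register. It has at most $4K$ qubits and $4K$ $T$-gates, and its excess is $t_\Theta-\nu(\Theta)$.

### 4.5 The deleted rotations carry little nullity

**Lemma 7.** *Either $\nu(\Theta)\ge\nu(\Psi)-k-u/2$, or some member of $\mathcal F_{k,u}$ agrees with $m$ on $\Omega$.*

*Proof.* Let $\mathcal S$ consist of the stabilizers of $\Theta$ that commute with all $\bar Z_i$. It has codimension at most $k$ in the stabilizer group of $\Theta$. Apply Lemma 4. In case (a), a subgroup of total codimension at most $k+u/2$ also stabilizes $\Psi$, which is the first alternative.

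Suppose case (b) holds with $s\in\mathcal S$. For $z\in\Omega$, the normalized component of $\Psi$ with $\mathsf Z$ value $z$ is

$$\Psi_z=E^{m(z)}\mathcal E'(\beta_z\otimes T^D)\otimes|0\rangle_{\mathsf A},$$

where $\beta_z$ is the corresponding component of $\beta$. The state $W^\dagger\Psi_z$ is obtained by projecting $\Theta$ onto an eigenspace of the $\bar Z_i$, so $\mathcal S$ stabilizes it. With $O=sWsW^\dagger$, we obtain

$$0<\langle\Psi_z|s|\Psi_z\rangle<1,\qquad O\Psi_z=s\Psi_z. \tag{8}$$

Because its expectation is nonzero, $s$ is diagonal on $\mathsf{ZA}$ and commutes with the stabilizers of $\mathcal E'$. With $\mathsf A$ in state $|0\rangle$, it thus acts on the inputs of $\mathcal E'$ as a Pauli operator

$$s_\beta\otimes\bigotimes_{j\in D}s_j ,$$

which does not depend on $z$.

The operator $O$ is a product of rotations with axes $\pm Q_j$, so it acts only on $\mathsf{ZJFA}$. Consider the following operators on $\mathsf{JF}$:

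$$O_z=\langle z,0|O|z,0\rangle,\qquad P_{j,z}=\langle z|P_j|z\rangle .$$

Let $\tilde O_z$ be the part of the Pauli expansion of $O_z$ that lies in the algebra generated by the $P_{j,z}$ with $j\in D\cap\mathsf Y$. By Lemma 6, every other term maps the code $E^{m(z)}\operatorname{im}\mathcal E'$ to an orthogonal subspace. Project the equality in (8) onto this code and onto $|z,0\rangle_{\mathsf{ZA}}$. The result is

$$\tilde O_z\Psi_z=s\Psi_z. \tag{9}$$

On this code, $P_j$ acts as $(-1)^{m(z)}Z$ on input $j\in D\cap\mathsf Y$, because $E$ anticommutes with $P_j$. So $\tilde O_z$ acts as a diagonal operator on $D\cap\mathsf Y$ alone. By (9), the state $\beta_z$ and the states $|T\rangle$ on $D\cap F_0$ must be eigenvectors of their factors of $s$. Hence

$$|\langle\Psi_z|s|\Psi_z\rangle|=\prod_{j\in D\cap\mathsf Y}|\langle T|s_j|T\rangle| .$$

By (8), these $s_j$ lie in $\{I,X,Y\}$ and are not all $I$. Put $\epsilon_j=0,1,-1$ in the three respective cases. A direct calculation gives

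$$s_j|T\rangle=e^{i\pi\epsilon_jZ/4}|T\rangle .$$

A diagonal operator is determined by its action on a product of states $|T\rangle$. Thus (9) forces

$$\tilde O_z=\pm\prod_{j\in D\cap\mathsf Y}\exp\!\Big(\frac{i\pi}{4}\,\epsilon_j(-1)^{m(z)}P_{j,z}\Big).$$

This operator is unitary, so the squared moduli of its Pauli coefficients sum to one. For the contraction $O_z$ they sum to at most one. Therefore $O_z=\tilde O_z$. In particular, $O$ and $O^\dagger$ preserve the subspace in which $\mathsf{ZA}$ is $|z,0\rangle$.

Choose $j$ with $\epsilon_j\ne0$. This choice is independent of $z$. On the subspace just described,

$$O^\dagger E_jOE_j=-i\,\epsilon_j(-1)^{m(z)}P_j .$$

In (3), take $E'=E_j$, $P'=\epsilon_jP_j$ and $\mathsf H=\mathsf{JFRR}'$. Then $f(z)=(-1)^{m(z)}$ for every $z\in\Omega$, which is the second alternative. ∎

If no member of $\mathcal F_{k,u}$ agrees with $m$, then Lemma 7 and (7) give

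$$t_\Theta-\nu(\Theta)\le t_\beta-\nu(\beta)+2r+2k+1-\frac u2\le t_\beta-\nu(\beta)-r .$$

The construction used only Lemmas 2 and 3 and linear algebra, so it runs in the stated time. This proves Proposition 2.

## 5 The complexity of proper learning

**Proof of Theorem 2.** Suppose such a learner exists. Given a formula with $N$ clauses, run Proposition 1. Start with its sampler and $b=Br$, and repeat the following steps.

1. Construct $\psi$ and $t$ as in Section 4.1, and pad $\psi$ with zeros to $t$ qubits.
2. Run the learner up to its time limit. Our own circuit for $\psi$ supplies the copies and the amplitudes. Repeat enough times to make the failure probability $o(1)$ when $\tau(\psi)\le t$.
3. Check the outputs by exact simulation. If none prepares $\psi$ with at most $t+r$ $T$-gates, answer *unsatisfiable*.
4. Otherwise apply Proposition 2 and compute the new excess. If it has not fallen by at least $r$, answer *satisfiable*. If it has, continue with the new sampler and $b=4K$.

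The excess starts at no more than $Br$ and is never negative, so there are at most $B+1$ rounds. Each round multiplies $b$ by $O(\log^3b)$. Hence, for some constant $B'$, every round has

$$\sqrt N\le t\le\sqrt N\log^{B'}N .$$

Take $\gamma=2B'+1$. For large $N$, we then have $t/\log^\gamma t\le r$ and $t^2/\log^\gamma t=o(N)$.

If the formula is satisfiable, then $\tau(\psi)\le t$ in every round. With probability $1-o(1)$, step 3 never stops the procedure, so it ends with the correct answer. If the formula is unsatisfiable, then with probability $1-o(1)$ Propositions 1(c) and 2 prevent step 4 from stopping it. Again the answer is correct.

Apart from the learner, the time used is $2^{O(t\log t)}$ times a polynomial in the learner's running time. The total is $2^{o(N)}$, contradicting the quantum ETH. ∎

Everything in this reduction is classical except the learner and its copies. The randomized ETH therefore gives the same lower bound for classical synthesis from amplitudes.

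**Proof of Theorem 1.** The algorithm of [2] uses $\mathrm{poly}(n,2^t)$ resources. With high probability, it returns a Clifford unitary $\mathcal D$ and an exact description of a state $\phi$ on at most $t$ qubits, with $\mathcal D\psi=\phi\otimes|0\cdots0\rangle$. Pad $\phi$ to $t$ qubits. By Lemma 2(b), it has an optimal circuit without further ancillas. Enumerate the $2^{O(t^2)}$ choices of a stabilizer state and at most $t$ rotation axes, and append $\mathcal D^\dagger$ to the shortest circuit that matches. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 1. For the second, given $t$, let $n$ be least with $\sqrt{\log n}\,(\log\log n)^\gamma\ge t$. Then $\log n=O(t^2/\log^{2\gamma}t)$. Padding a $t$-qubit state to $n$ qubits would turn a polynomial-time learner into one excluded by Theorem 2. ∎

**Proof of Theorem 3.** The upper bound is the enumeration above. For the lower bound, we turn an algorithm for $\tau$ into a synthesis algorithm. Pad the target to $t+1$ qubits. By Lemma 2(b), any state $\phi$ on these qubits with $0<\tau(\phi)\le t$ has an axis $Q$ such that

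$$\tau(R(Q)^\dagger\phi)=\tau(\phi)-1 .$$

Try all axes, and repeat until a stabilizer state remains. This takes $2^{O(t)}$ queries, including the repetitions needed to suppress errors. When the target has $T$-count at most $t$, every query satisfies the promise. Up to a global phase, the queried amplitudes lie in $\mathbb Z[1/\sqrt2,i]$ and have $O(t)$ bits each. The reduction above then decides satisfiability in randomized time $2^{o(N)}$. ∎

## 6 Related work

The learners of [2–4] return a Clifford unitary together with a description of a small residual state. They do not bound the $T$-count of a preparing circuit. Circuits can be recovered in special cases, such as the $T$-depth-one setting of Lai and Cheng [13]. Recently, Haug [14] and Aguilar, Jerbi, Eisert and Bittel [15] gave polynomial-time proper learners for typical doped states and unitaries with linearly many $T$-gates, by finding hidden product structure. Under the quantum ETH, Theorem 2 excludes an extension of exact proper learning to all doped states, already for $t=O(\log n)$.

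The closest hardness result is due to Leone, Eisert and Oliviero [16]. Under a variant of ETH, they show that testing membership in the stabilizer polytope, or in convex hulls of doped states, takes time $\exp(n^{2-o(1)})$. Their results concern mixed states and convex decompositions. Our inputs are pure, and their nullity and stabilizer entropies are computable in time $2^{O(n)}$. The hardness lies in counting the gates.

Circuit optimization is known to be hard when the input is a circuit for a unitary [17, 18]. Those NP- and PP-hardness results are compatible with time polynomial in the Hilbert-space dimension. For explicit matrices, Gosset, Kliuchnikov, Mosca and Russo [19] gave a search algorithm for the $T$-count, and Mosca and Mukhopadhyay [20] proposed a polynomial-time heuristic. Chia, Chou, Zhang and Zhang [21] introduced minimum circuit size problems for quantum states. To our knowledge, Theorem 3 is the first superpolynomial lower bound under a worst-case hypothesis for the $T$-count of an explicitly given state.

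On the classical side, minimum circuit size is NP-hard under randomized reductions for multi-output functions [22] and for partial functions [10]. From [10] we take the idea of hiding a bit under random keys, so that any short decoder must contain the keys of a good assignment. The exchange lemma and the descent are the new ingredients. They carry this hardness from a partial function to a completely specified state.

## 7 Conclusions

Under the quantum ETH, exact proper learning of $t$-doped stabilizer states has an exponent quadratic in $t$, up to logarithmic factors. Exact tomography has an exponent linear in $t$. The gap persists when the state is fully known, so it comes from circuit synthesis.

Several questions remain open. Our lower bound tolerates a factor $1+1/\mathrm{polylog}\,t$ in the $T$-count, and does not exclude a fast learner that uses $2t$ gates. The exchange lemma uses exact equality and unitarity, so the proof does not cover constant preparation error or circuits with measurement and feedforward. Finally, we do not prove hardness for the $T$-count of an explicitly given unitary, which is the setting of [19, 20].

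## Appendix A. Proofs of the structural lemmas

### A.1 Absorption

The hypothesis gives stabilizers $s_1,\dots,s_\ell$ of $\mathcal C$ such that $s_i$ anticommutes with $P_j$ exactly when $i=j$. After a Clifford change of basis, $s_j=X_j$ and $P_j=Z_j$. Then $\mathcal C\phi=|+\rangle^{\otimes\ell}\otimes\mathcal C_0\phi$ for a Clifford isometry $\mathcal C_0$. Equation (1) becomes $\mathcal E(\phi\otimes|y\rangle)=|y\rangle\otimes\mathcal C_0\phi$, and all claims of Lemma 1 follow. ∎

### A.2 Normal form

Write the circuit as $t$ rotations applied to a stabilizer state. We process the rotations in order. We maintain a split circuit $V\mathcal C\,T^a$ whose axes commute with all stabilizers of $\mathcal C$.

If the next axis $Q$ commutes with these stabilizers, append $R(Q)$ to $V$. Otherwise, choose a stabilizer $s$ that anticommutes with $Q$. Multiply by $s$ each axis of $V$ that anticommutes with $Q$. This does not change the action of $V$ on the code. Now $R(Q)$ commutes with $V$, and Lemma 1 absorbs it into $\mathcal C$, increasing $a$ by one. The invariant is preserved.

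At the end, the stabilizers of $\mathcal C$ stabilize the output. Hence $a\ge\nu(\psi)$, which proves (a).

The axes act as logical Pauli operators. So the output equals $\mathcal C\chi$, where $\chi$ is a state of $a\le t$ qubits with an ancilla-free circuit of $t$ $T$-gates.

Pad $\chi$ and $\psi$ to $\max(n,t)$ qubits. Clifford unitaries bring them to the forms $\chi_0\otimes|0\cdots0\rangle$ and $\psi_0\otimes|0\cdots0\rangle$, where $\chi_0$ and $\psi_0$ have $\nu(\psi)$ qubits and trivial stabilizer groups. After adding more zeros, some Clifford unitary maps the first state to the second. It preserves their common stabilizer group, so it restricts to a Clifford unitary taking $\chi_0$ to $\psi_0$. This proves (b).

Finding the stabilizer group of $\chi$ takes time $2^{O(t)}$, and the other steps are linear algebra. ∎

### A.3 Exchange

*Reduction to a unitary identity.* Let $\mathcal N$ consist of the stabilizers of the common output that commute with all axes of $V$ and $V'$. They stabilize $\mathcal C\,T^a$. Since $T^a$ has no nontrivial stabilizer, they are stabilizers of $\mathcal C$. Conversely, any stabilizer of $\mathcal C$ that commutes with all axes lies in $\mathcal N$. The same holds for $\mathcal C'$.

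After a Clifford change of basis, $\mathcal N$ is generated by $Z$ operators on qubits that stay in $|0\rangle$ in both circuits, for every input. Delete these qubits. We may then assume $n-a\le d$ and $n-a'\le d$.

Write $\mathcal C\phi=C(\phi\otimes|+\rangle^{\otimes(n-a)})$ with $C$ Clifford, and put

$$U=VC\prod_{i>a}R(-Z_i).$$

Then $U(\phi\otimes T^{n-a})=V\mathcal C\phi$. Define $U'$ in the same way. We have $U^\dagger U'=GF$, where $F$ is Clifford and $G$ is a product of at most $e=3d$ rotations. Moreover, $GF\,T^n\propto T^n$.

Qubit permutations and the single-qubit Clifford gate $(X+Y)/\sqrt2$ fix $T^n$. The latter exchanges $X$ and $Y$. We call the products of these operations *symmetries*, and allow ourselves to multiply $U'$ on the right by a symmetry.

*Aligning the two circuits.* If a Pauli operator $P$ commutes with all axes of $G$, then $P$ and $F^\dagger PF$ have the same expectation in $T^n$. Let $\mathcal X$ be the space of $x\in\mathbb F_2^n$ for which $X^x$ commutes with these axes. Define $\mathcal Y$ likewise, using $Y^y$. Both have codimension at most $e$.

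For $x\in\mathcal X$, the operator $F^\dagger X^xF$ has expectation $2^{-|x|/2}$. It is therefore a string of letters $I,X,Y$, with weight $|x|$ and positive sign. On a fixed qubit, the letters that occur form a group modulo phases. This group does not contain $Z$, so at most one of $X$ and $Y$ occurs.

After a symmetry, $F^\dagger X^xF=X^{\varphi(x)}$ with $\varphi$ linear and weight preserving. The MacWilliams extension theorem [23] states that a weight-preserving linear map from a subspace of $\mathbb F_2^n$ into $\mathbb F_2^n$ is the restriction of a coordinate permutation. After another symmetry,

$$F^\dagger X^xF=X^x\qquad(x\in\mathcal X).$$

The same reasoning gives a permutation $\pi$ and letters $A_i\in\{X,Y\}$ with

$$F^\dagger Y^yF=\bigotimes_iA_i^{\,y_{\pi(i)}}\qquad(y\in\mathcal Y).$$

Define a matrix $S$ by $(Sy)_i=y_{\pi(i)}$ if $A_i=Y$, and $(Sy)_i=0$ otherwise. Conjugation preserves commutation relations, so $x\cdot(I+S)y=0$ on $\mathcal X\times\mathcal Y$. Thus $\operatorname{rank}(I+S)\le2e$.

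Call $i$ *good* if $\pi(i)=i$ and $A_i=Y$, and *bad* otherwise. The kernel of $I+S$ is spanned by the indicators of those cycles of $\pi$ on which every letter is $Y$. Hence the rank is at least half the number of bad indices, and there are at most $4e$ of them.

If $y\in\mathcal Y$ vanishes on the bad indices, then $F^\dagger Y^yF=Y^y$. So $GF$ commutes with a Pauli group of codimension at most $6e$. It is therefore a linear combination of elements of a Pauli group $\mathcal Q$ of dimension at most $\Delta=18d$.

*Freeing the inputs.* We use the codeword-counting method of Khanna, Putterman and Sudan [24], which is based on Karger's contraction argument. Let $g=2\lceil\log(16\Delta^2)\rceil$. Choose a set $J$ of qubits that minimizes

$$|J|+g\dim(\mathcal Q|_{J^c}),$$

where $\mathcal Q|_{J^c}$ is the group of restrictions to $J^c$. Then $|J|\le g\Delta$. By minimality, every $j$-dimensional subgroup of $\mathcal Q|_{J^c}$ has support of size at least $gj$.

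We claim that, for each integer $\alpha\ge1$, at most $(2\Delta)^\alpha$ elements of $\mathcal Q|_{J^c}$ have weight at most $\alpha g$. This is clear for $\alpha\ge\Delta$. Otherwise, start with the whole group. While the current group has dimension $j>\alpha$, choose a uniform qubit in its support and pass to the subgroup that is trivial there. A fixed element of weight at most $\alpha g$ survives with probability at least

$$\prod_{j=\alpha+1}^{\Delta}\Big(1-\frac\alpha j\Big)=\binom\Delta\alpha^{-1}\ge\Delta^{-\alpha}.$$

At most $2^\alpha$ elements survive, which proves the claim.

Every nonidentity element has weight at least $g$. Grouping the weights into intervals $[\alpha g,(\alpha+1)g)$ gives

$$\sum_{I\ne P\in\mathcal Q|_{J^c}}|\langle T^{J^c}|P|T^{J^c}\rangle|\le\sum_{\alpha\ge1}(2\Delta)^{\alpha+1}2^{-\alpha g/2}\le\sum_{\alpha\ge1}4^{-\alpha}<1 .$$

The Gram matrix of the vectors $P\,T^{J^c}$ is thus strictly diagonally dominant, and these vectors are linearly independent.

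Choose $\theta$ with $GF\,T^n=e^{-i\theta}T^n$, and expand

$$GF-e^{-i\theta}I=\sum_{P\in\mathcal Q|_{J^c}}H_P\otimes P ,$$

where $H_P$ acts on $J$. This operator annihilates $T^n$, so independence gives $H_PT^J=0$ for every $P$. Hence $U(T^J\otimes\phi)=e^{i\theta}U'(T^J\otimes\phi)$ for all $\phi$.

Finally, add to $J$ the at most $2d$ positions that serve as $|+\rangle$ inputs in either circuit, taking the symmetry into account. Then (2) holds with $D=J\cap\{1,\dots,a\}$ and with $\mathcal C''$ equal to $\mathcal C'$ composed with a symmetry. There are $2^{O(n\log n)}$ choices of $D$ and the symmetry, and each can be tested by exact simulation. ∎

### A.4 Proof of Lemma 4

Call $Q_j$ *fresh* if it anticommutes with an element of $\mathcal S$ that commutes with $Q_1,\dots,Q_{j-1}$. If $\delta$ axes are fresh, the subgroup commuting with all axes has codimension $\delta$. So $\delta\le u/2$ gives (a).

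Otherwise, the subgroup commuting with the non-fresh axes has codimension at most $u-\delta<\delta$. It therefore contains an element $s$ that anticommutes with $w\ge1$ axes, all of them fresh.

Expand $W^\dagger sW$ by conjugating with $R(Q_u)$ first. The result is $2^{-w/2}s$ plus multiples of operators $s\prod_{j\in J}Q_j$ with $J\neq\emptyset$. In each such term, the axis with the largest index in $J$ anticommutes with $s$, so it is fresh. The element of $\mathcal S$ that witnesses its freshness anticommutes with the whole term. The term thus has zero expectation in $\phi$, and $\langle\phi|W^\dagger sW|\phi\rangle=2^{-w/2}$. ∎

## Appendix B. The partial function

### B.1 Proof of Lemma 5

Expand the rotations in (3). The result is a fixed linear combination of words in $u+3$ Pauli operators. Their commutation matrix reduces each word to a signed ordered product, indexed by some $x\in\mathbb F_2^{u+3}$.

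Such a product contributes only if it equals $\omega\,Z^v_{\mathsf Z}Z^{v'}_{\mathsf A}\otimes I_{\mathsf H}$ with $\omega\in\{\pm1,\pm i\}$. Its value is then $\omega(-1)^{v\cdot z}$. The contributing $x$ form a subspace. So $f$ is determined by the commutation matrix, a basis of this subspace, and the pair $(\omega,v)$ for each basis vector. This takes at most

$$(u+3)^2+(u+3)(u+k+5)\le3u^2$$

bits. ∎

### B.2 Proof of Proposition 1

We use two known results.

*Label cover* [25, Theorem 1.2]. For every $\delta>0$, a polynomial-time algorithm maps a 3-CNF with $N$ clauses to a bipartite graph with $M\le N\log^{O_\delta(1)}N$ edges. Each edge $e$ carries a nonempty constraint $\Gamma_e\subseteq\Sigma^2$, where $|\Sigma|=O_\delta(1)$. If the formula is satisfiable, some labeling of the vertices satisfies every constraint. Otherwise, every labeling satisfies at most a fraction $\delta$ of them. By repeating edges, we may assume $M\ge N$.

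*Table lookup* [11]. A table of $M$ words of $\lambda\le M$ bits can be read by a reversible circuit of NOT, CNOT and Toffoli gates, using $O(\sqrt{M\lambda})$ Toffoli gates and qubits. Each Toffoli gate costs seven $T$-gates.

*Construction.* Let $\lambda=\lceil8\log M\rceil$. Give each vertex as many *ports* as it has incident edges, for a total of $2M$ ports. For each port $p$ and label $a\in\Sigma$, choose an independent uniform key $\kappa_{p,a}\in\mathbb F_2^\lambda$.

A triple $(e,p,p')$ is *valid* if $p$ is any port of the left endpoint of $e$ and $p'$ is any port of its right endpoint. Take a valid triple, a bit $\mu$, and vectors $x_{aa'},x'_{aa'}\in\mathbb F_2^\lambda$ for $(a,a')\in\Gamma_e$. Put

$$y_{aa'}=\mu+x_{aa'}\cdot\kappa_{p,a}+x'_{aa'}\cdot\kappa_{p',a'}. \tag{10}$$

The associated string is

$$z=\big(1,\ e,p,p',\ (x_{aa'},x'_{aa'},y_{aa'})_{(a,a')\in\Sigma^2}\big),$$

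with zeros in the slots outside $\Gamma_e$. Define $m(z)=\mu$. This is well defined because $\Gamma_e\ne\emptyset$. Let $\Omega$ consist of all these strings and the zero string, with $m(0)=0$. Their length is $k=O_\delta(\log N)$.

*Part (b).* Suppose the formula is satisfiable, and fix a satisfying labeling. For each port, tabulate the label of its vertex and the one key belonging to that label. For large $N$, the table has $2M$ words of at most $2\lambda$ bits.

Two lookups give a pair $(a,a')\in\Gamma_e$ and its keys. Equation (10) then gives $\mu$ with $O_\delta(\lambda)$ more Toffoli gates. Multiply by the leading bit of $z$, add the result to the output, and uncompute. For large $N$, the number of $T$-gates is at most

$$r:=c\,\lceil\sqrt{M\lambda}\rceil,$$

where the integer $c$ is absolute. In particular, $c$ does not depend on $\delta$.

*Part (a).* Tabulating all keys, endpoints and constraints instead evaluates $m$ with $O_\delta(r)$ $T$-gates and qubits. For the sampler, use Hadamard gates to generate the bits of $(e,p,p')$, of $\mu$, and of the vectors. Read the same tables. Write $z$ if the triple is valid, and zero otherwise.

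*Part (c).* By Lemma 5,

$$|\mathcal F_{k,8r}|\le2^{192r^2}\le2^{384c^2M\lambda}.$$

This family is independent of the keys. Set $g=768c^2+2$, and fix $\delta<1/(2g^2)$. Put $\sigma=|\Sigma|^2$.

We attach a list $\mathcal L_f\subseteq\mathbb F_2^\lambda$ to each Boolean function $f$ on $\{0,1\}^k$. For each valid triple, regard $(-1)^f$ as a function of the slots in $\Gamma_e$. Its Fourier characters are indexed by coefficients $(\alpha_{aa'},\alpha'_{aa'},\eta_{aa'})$ of $(x_{aa'},x'_{aa'},y_{aa'})$. Call a character *heavy* if its Fourier coefficient has modulus at least $2^{-\sigma}$. By Parseval's identity, at most $4^\sigma$ characters are heavy.

Put all vectors $\alpha_{aa'},\alpha'_{aa'}$ of all heavy characters, for all valid triples, into $\mathcal L_f$. The list does not depend on the keys, and for large $N$,

$$|\mathcal L_f|=O_\delta(M^3)\le2^{\lambda/2}.$$

Suppose $f$ agrees with $m$ on $\Omega$. For a fixed valid triple, the average of $(-1)^{f(z)+\mu}$ over $\mu$ and the vectors $x,x'$ equals one. By (10), this average is the sum of the Fourier coefficients that satisfy

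$$\sum_{(a,a')\in\Gamma_e}\eta_{aa'}=1,\qquad \alpha_{aa'}=\eta_{aa'}\kappa_{p,a},\qquad \alpha'_{aa'}=\eta_{aa'}\kappa_{p',a'},$$

with all equations over $\mathbb F_2$. There are at most $2^\sigma$ such characters, so one is heavy. Hence every valid triple has a pair $(a,a')\in\Gamma_e$ with both $\kappa_{p,a}$ and $\kappa_{p',a'}$ in $\mathcal L_f$.

We claim that, for an unsatisfiable formula, at least $gM$ pairs $(p,a)$ then have $\kappa_{p,a}\in\mathcal L_f$. Suppose not. At each vertex $v$, choose a port with the fewest listed keys, and let $A(v)$ be the set of their labels. Every edge $(v,v')$ has a satisfying pair in $A(v)\times A(v')$, and

$$\sum_{(v,v')}\big(|A(v)|+|A(v')|\big)=\sum_v\deg(v)|A(v)|<gM .$$

At least half of the edges therefore have $|A(v)|+|A(v')|\le2g$, and hence $|A(v)||A(v')|\le g^2$. Choosing each label uniformly from $A(v)$ satisfies an expected fraction at least $1/(2g^2)>\delta$ of the constraints. This contradiction proves the claim.

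For a fixed $f$, the $2M|\Sigma|$ keys land in $\mathcal L_f$ independently, each with probability at most $2^{-\lambda/2}$. By a union bound, the probability that some $f\in\mathcal F_{k,8r}$ agrees with $m$ is at most

$$2^{384c^2M\lambda}\cdot2^{2M|\Sigma|}\cdot2^{-gM\lambda/2}=2^{2M|\Sigma|-M\lambda}=o(1).$$

Since $\delta$ is now fixed, a sufficiently large constant $B$ gives all the stated bounds. ∎
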